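# The Automata of Balls of Strings: over Large Alphabets, the Worst-Case Growth Rate is 3^{4/3}

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becerra-Bonache, de la Higuera, Janodet and Tantini represent a ball of strings by its centre and its radius, because experiments suggest that its minimal automaton is exponential in the radius. They leave the proof open. We determine the exact worst-case exponent over large alphabets. Over any alphabet, a ball for the edit distance with radius r and a centre of length n has a deterministic automaton with at most (n+r)·3^{4r/3+o(r)} states. This lowers the base of the usual bound from 9 to 3^{4/3} ≈ 4.327. Conversely, if n ≥ 7r and there are at least r letters, some centre requires n·3^{4r/3−o(r)} states. Every smaller base is exceeded over some fixed finite alphabet.

**Keywords:** Balls of Strings, Edit Distance, Levenshtein Automata, State Complexity.

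## 1 Introduction

How much must a spelling checker remember? Suppose that it knows a word o of length n, reads another word letter by letter, and must tell whether at most r typing errors were made. The usual solution stores a band of about 2r entries of the dynamic programming table. Neighbouring entries differ by −1, 0 or 1, which allows about 9^r bands. But once o is fixed, how many of them can really occur?

This question comes up in Grammatical Inference. Before learning balls from correction queries, Becerra-Bonache et al. [1] have to choose a representation for them. They reject deterministic finite automata (DFA) on experimental grounds: the minimal DFA seems to grow linearly with n but often exponentially with r. They leave a proof as a combinatorial challenge.

Earlier work is of two kinds. For upper bounds, Ukkonen [2,3] introduced the band and used columns of the table as states. Schulz and Mihov [4] obtained automata of size linear in n for each fixed r, and universal versions are studied in [5,6]. The best bound we know of is the O((n+r)9^r) given by the count above. For lower bounds, Li and Zheng [7] show that comparing a stream with a known string takes Ω(min(r,|Σ|)) bits. This indicates exponential growth over large alphabets, but does not identify the base.

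We prove that the base is 3^{4/3}. The band can be coded by about 4r bits. For the number of states to grow, the input must be able to choose between two letters without destroying what the band already holds. We show that this forces adjacent variable bits to be sorted, almost everywhere. The best one can then do is to repeat two sorted bits and one constant bit, which gives three possibilities for every three bits.

Sect. 2 describes the states as profiles. Sect. 3 studies the choice between two letters, and Sect. 4 derives the upper bound (Theorem 1). Sect. 5 builds centres that meet it (Theorem 2). We conclude in Sect. 6.

## 2 On Balls of Strings as Automata

Let d be the edit distance, with unit costs for insertions, deletions and substitutions. The ball of centre o and radius r is B_r(o) = {w ∈ Σ\* : d(o,w) ≤ r}. The *residual* of a string u is {v : uv ∈ B_r(o)}. The number of distinct residuals, denoted s(o,r), is the size of the minimal complete DFA.

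Throughout, n = |o|, r ≥ 2 and R = r+1. All the constants in O(·) are absolute. We use three standard facts.

- **(D1)** d(uv,w) is the minimum of d(u,y) + d(v,z) over the factorisations w = yz.
- **(D2)** Removing a common prefix or suffix does not change the distance.
- **(D3)** For letters e ≠ e′, d(ue,ye′) = 1 + min{d(u,y), d(ue,y), d(u,ye′)}. For all letters e and e′, d(ue,ye′) ≥ d(u,y).

Extend o = o_1…o_n to a bi-infinite sequence by padding it with a blank symbol.

**Definition 1.** A *profile* is a map f : {−R,…,R} → ℕ with f(±R) = R and |f(k) − f(k−1)| ≤ 1. It is *live* if min f ≤ r. *Reading the letter e at time t* means performing, for k = −r,…,r in this order, the update

f(k) ← min{ f(k) + [o_{t+k} ≠ e], f(k−1) + 1, f(k+1) + 1 }.  (1)

The profile f_u of a string u is obtained from k ↦ |k| by reading u at times 1,…,|u|. We write P_t(o) for the set of live profiles of strings of length t.

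The integers k are called *diagonals*. Diagonal k *mismatches* if o_{t+k} ≠ e. It is a *local minimum* if |k| ≤ r and f(k) ≤ min{f(k−1), f(k+1)}.

Rule (1) adds 1 to f(k) when k is a mismatching local minimum, and otherwise does nothing. So it turns profiles into profiles. Moreover, every profile satisfies |k| ≤ f(k) ≤ 2R − |k|. Hence at most V = 2R² letters of any string change the profile.

**Proposition 1.** s(o,r) ≤ 1 + ∑_{t=0}^{n+r} |P_t(o)|.

*Proof.* Let t = |u|. We claim that

min{f_u(k), R} = min{d(u, o_1…o_{t+k}), R} whenever |k| ≤ R and 0 ≤ t+k ≤ n.

This is clear if t = 0 or |k| = R. If k = −t, then (1) gives f_u(−t) ≤ t by induction, and so f_u(−t) = t. In all other cases, (1) is the usual recurrence for d.

By (D1), the residual of u is therefore determined by t and f_u. It is empty unless f_u is live and t ≤ n+r. □

We now write (1) as a network of comparators. This view of string comparison is due to Krusche and Tiskin [8], and the doubling of positions for the edit distance to Tiskin [9].

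For −R < k ≤ R, let *block k* be 00, 10 or 11 according to whether f(k) − f(k−1) is −1, 0 or 1. The *code* of f is the concatenation of its blocks, a string of 4R bits. Diagonal k lies between blocks k and k+1. A *comparator* acts on two adjacent bits: it replaces 01 by 10 and leaves the other pairs unchanged.

**Proposition 2.** On a matching diagonal, (1) does not change the code. On a mismatching diagonal k, it applies a *central* comparator to the two bits adjacent to k, and then one comparator inside each of the blocks k and k+1.

*Proof.* The bits adjacent to k are 01 exactly when k is a local minimum. In that case, raising f(k) transfers a 1 from block k+1 to block k. The two other comparators put these blocks back in their standard form. □

E.g., let r = 1 and o = ab. Reading c turns (2,1,0,1,2) into (2,1,1,2,2), that is, the code 00 00 11 11 into 00 10 11 10.

## 3 Choosing between Two Letters

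In this section, o is any bi-infinite sequence. Let ℓ = ⌈r^{1/7}⌉ and β = 8R/ℓ².

Fix a starting time and a string v to be read from then on. Reading the τ-th letter of v is *step τ*, and f·v denotes the final profile when the starting profile is f. The sequence of comparators does not depend on f.

Rule (1) computes shortest paths in a graph with vertices (τ,k), where 0 ≤ τ ≤ |v| and |k| ≤ R. The vertex (0,k) has initial value f(k). For τ ≥ 1, the edges are as follows.

- If |k| ≤ r, then (τ,k) has an edge from (τ−1,k), of cost 0 for a match and 1 for a mismatch. It also has edges of cost 1 from (τ,k−1) and from (τ−1,k+1).
- The vertex (τ,±R) has a single edge, of cost 0, from (τ−1,±R).

Call the multiples of ℓ in [−r,r] *marks*. The *source* of a mark k is the least k′ such that an optimal path to (|v|,k) starts at (0,k′). Two starting profiles are in the same *class for v* if every mark has the same source for both. There are r^{O(r/ℓ)} classes.

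Fix a class. At a given moment of the computation, a bit of the code is *frozen* if it has the same value for all the starting profiles of the class, and *free* otherwise. A comparator with one frozen and one free input outputs the same two bits, in an order that depends only on the class. A comparator with two free inputs sorts them, after which they may become frozen.

Thus the left-to-right list of free bits evolves by a fixed sequence of adjacent comparisons and deletions. The next lemma shows that these comparisons are local.

**Lemma 1.** The list of free bits splits into at most 2R/ℓ + 2 consecutive *groups* such that bits of different groups are never compared. At the end of v, each group has at most 2ℓ bits.

*Proof.* For each mark, fix a shortest path from its source to it. For every profile of the class, every edge of this path is tight: the value of its head is the value of its tail plus its cost.

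Place a pebble on the first diagonal of the path. Move it along each edge as soon as the head of that edge has been computed. We show that no free bit ever changes sides with respect to the pebble, or is compared across it.

When the pebble changes diagonal, it follows a tight edge of cost 1. The two values that define the block it crosses are those of the ends of this edge. So that block is frozen.

The only comparator that can straddle the pebble is the central comparator of its diagonal k. Suppose that the pebble is at (τ−1,k) when (τ,k) is computed. It has not left for (τ,k−1), which was computed just before, so the path continues to (τ,k). If k mismatches, tightness means that f(k) is raised for every profile of the class. The inputs of the central comparator are then frozen, with values 0 and 1.

Define the group of a free bit by the number of pebbles to its left. At the end the pebbles stand on the marks, so each group spans at most ℓ blocks. □

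For a starting profile f, a *swap* is a comparison of two free bits that finds them equal to 01. A group is *bad* at step τ if a swap takes place in it during this step. Step τ is *calm for (f,v)* if at most β groups are bad.

**Lemma 2.** For every f and v, all but O(ℓ⁵) steps are calm.

*Proof.* At the beginning of a step, at most β/2 groups have more than ℓ² free bits. Call the other groups small. A small group remains small.

Each swap decreases the number of pairs in its group in which a 0 precedes a 1, and nothing increases this number. So a group makes at most ℓ⁴ swaps once it is small. A step that is not calm has swaps in more than β/2 small groups. There are thus at most (2R/ℓ + 2)ℓ⁴/(β/2) = O(ℓ⁵) such steps. □

A calm step constrains the code only along mismatching diagonals. But given two different letters, every diagonal mismatches at least one of them. This is where the constant comes from.

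**Lemma 3.** Let v_1 and v_2 be distinct strings of equal length, read from the same time, and let τ be the first step at which they differ. Let 𝒮 be a set of profiles such that, for i = 1, 2,

- the map f ↦ f·v_i is injective on 𝒮, and
- step τ is calm for (f,v_i), for every f ∈ 𝒮.

Then |𝒮| ≤ 3^{4r/3} r^{O(r/ℓ)}.

*Proof.* Partition 𝒮 according to the following data, for both values of i: the class of f for v_i, the set of groups that are bad at step τ, and the final bits of these groups. By Lemma 1, there are r^{O(r/ℓ)}·2^{4ℓβ} = r^{O(r/ℓ)} parts. Fix one part S.

For f ∈ S, let x = x(f) be the code just before step τ. It is the same for both strings. Let B_i be the union of the intervals of positions spanned, at this moment, by the bad groups for v_i. Let B = B_1 ∪ B_2.

Groups evolve independently, and the final bits of the bad ones are fixed on S. So the restriction of x to the complement of B_i determines f·v_i, and therefore determines f.

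Call a position p *loose* if x_p is not constant on S.

*Claim: if p and p+1 are loose and outside B, then x_p ≥ x_{p+1} throughout S.*

This is clear if they form a block. Otherwise they are the two positions adjacent to some diagonal k. Choose i such that k mismatches at step τ of v_i. In the class for v_i, both bits are free and belong to groups that are not bad. They make no swap during the step, so they keep their values and remain free.

Before k is updated, position p+1 is untouched. Position p can only have been touched by the comparator inside block k, during the update of k−1. There are two cases.

- That comparator is absent, or its other input is free or a frozen 1. Then x_p stays in position p, and the central comparator of k compares it with x_{p+1}.
- Its other input is a frozen 0. Then x_p moves to position p−1 and the frozen 0 moves to position p. The central comparator of k brings x_{p+1} to position p. The next comparator inside block k compares x_p with x_{p+1}.

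In both cases the two bits are compared without a swap, which proves the claim.

Now consider an interval of m positions outside B. Let its maximal runs of loose positions have lengths m_1, m_2, …, so that ∑(m_j+1) ≤ m+1. By the claim, run j takes at most m_j+1 values. Every positive integer y satisfies y ≤ 3^{y/3}, the inequality familiar from Moon and Moser [10]. So the interval takes at most 3^{(m+1)/3} values.

The complement of B consists of at most 2β+1 intervals. Hence x takes at most 3^{(4R−|B|+2β+1)/3} values there.

Finally, assume by symmetry that |B_2∖B_1| ≤ |B|/2. On B_2∖B_1, the code takes at most 2^{|B|/2} ≤ 3^{|B|/3} values. We have now covered the complement of B_1, so |S| ≤ 3^{(4R+2β+1)/3}. □

## 4 Counting the States

We first count the profiles that can be reached within N = 2r(V+1)(V+2) = O(r⁵) letters. The sequence o is still arbitrary.

**Lemma 4.** From a given profile at a given time, at most 3^{4r/3} r^{O(ℓ⁶)} live profiles can be reached by reading at most N letters.

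*Proof.* Only r^{O(1)} symbols of o are consulted, and all other letters act alike. So we may assume that there are r^{O(1)} letters.

A *state* is a reachable pair (time, live profile) within these N steps. Its *level* is the minimum of its profile. A letter increases the level by 0 or 1. Let μ be the initial level and let T = ℓ⁶. Let Q_0 contain the initial state only. For j ≥ 1, let Q_j be the set of states of level at most μ + jT. Since r ≤ ℓT, every state belongs to Q_ℓ.

Each state of Q_{j+1}∖Q_j is obtained by reading some string v from a state of Q_j whose level is μ + jT. Choose one such *parent* and one such v for each of them.

There are only r^{O(T)} possible strings v. Indeed, take an optimal path to a minimum of the final profile. Its values are at most r, so it avoids the diagonals ±R, and its cost is at most T. Its edges of cost 0 copy letters of o. So v is determined by the starting time, the length, the first diagonal, and the step, type and letter of each of at most T edges of cost 1.

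For a parent with profile f, the *signature* of v consists of |v|, the steps that are not calm for (f,v), and the letters read at these steps. By Lemma 2, there are r^{O(ℓ⁵)} signatures. So the parents whose chosen strings have distinct signatures account for at most r^{O(ℓ⁵)}|Q_j| new states.

Any other parent has two chosen strings v_1 ≠ v_2 with the same signature. They have equal length, and the first step at which they differ is calm for both. Fix v_1, v_2 and the time of the parent. Each new state has only one chosen parent, so both maps f ↦ f·v_i are injective on the parents concerned. By Lemma 3, there are at most 3^{4r/3} r^{O(r/ℓ)} of them.

There are r^{O(T)} choices for v_1, v_2 and the time, and each parent has r^{O(T)} chosen strings. As r/ℓ ≤ T, we get

|Q_{j+1}| ≤ r^{O(ℓ⁵)} |Q_j| + 3^{4r/3} r^{O(ℓ⁶)}.

Iterating ℓ times gives the result. □

To handle long centres, we shorten their periodic factors, as is done in kernels for the edit distance [11].

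**Lemma 5.** For every bi-infinite sequence o and every t, |P_t(o)| ≤ 3^{4r/3} r^{O(ℓ⁶)}.

*Proof.* Suppose first that there are α ≥ 0 and 1 ≤ p ≤ 2r such that

α + (V+1)p ≤ t, and o_j = o_{j+p} for α − r < j ≤ α + Vp + r.  (2)

Define o′ by o′_j = o_j for j ≤ α, and o′_j = o_{j+p} for j > α. At time i, rule (1) consults the window o_{i−r}…o_{i+r}. By (2), the windows at times α+1,…,α+(V+1)p form V+1 identical rounds of p windows. The sequence of windows of o′ is that of o with one round removed.

For any string of length t, one of these rounds leaves the profile unchanged. Deleting the corresponding p letters shows that P_t(o) ⊆ P_{t−p}(o′). By repeating this, we may assume that (2) never holds.

If t ≤ N, apply Lemma 4. Otherwise, take a string of length t with a live profile. Among its last N letters, there are 2r(V+2) consecutive ones, starting at some time b+1, that leave the current profile f unchanged. During these steps every local minimum of f matches.

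Two local minima k < k′ would then give (2), with p = k′−k and α = b+2r. So f, being live, has exactly one local minimum k_0. Every other diagonal of [−r,r] has a lower neighbour, and hence

f(k) = min{ f(k_0) + |k−k_0|, 2R − |k| }.

There are O(r²) such profiles and at most N possible times. Apply Lemma 4 to each pair. □

Proposition 1 and Lemma 5 give the upper bound.

**Theorem 1.** Over any alphabet, for every centre o of length n and every r ≥ 2,

s(o,r) ≤ (n+r) · 3^{4r/3 + O(r^{6/7} log r)}.

Notice that the volume of a ball, which [1] also asks about, can be computed with this number of arithmetic operations. For each length and each live profile, one counts the strings that lead to it. At each time, the letters fall into at most 2r+2 families that act alike.

## 5 Building Balls with Large Automata

We now show that the exponent cannot be lowered. The *row* of a string u with respect to w is the map j ↦ d(u, w_1…w_j), and j is called a *column*. We use four letters a, b, c and #, together with further letters introduced later. First, different rows give different residuals.

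**Lemma 6.** Let o = w#^m with m ≥ r. Assume that c does not occur in o, and that # does not occur in w, u or u′. If w = yz, d(u,y) ≤ r and d(u,y) < d(u′,y), then u and u′ have different residuals.

*Proof.* Suppose that c does not occur in y′ and # does not occur in x. Then d(xc,y′) and d(x,y′#) are both at least d(x,y′), by (D1). So (D3) gives d(xc,y′#) = d(x,y′) + 1.

Let k = r − d(u,y) and v = z c^k #^{m−k}. By the identity above and (D2), d(uv,o) = d(u,y) + k = r, whereas d(u′v,o) = d(u′,y) + k > r. □

The construction has three stages. We make the row constant on nearly 2r columns. We then show that the input (ca)(ca)… carries dents along this row without eroding them. Lastly, we replace some of the c's by letters that make the dents.

### 5.1 Flattening a Row

Let q and M be positive integers, and define

w = (ab)^{6qM} Z, where Z = (aa z_0)(aa z_1) … (aa z_{2qM−1}).

Here z_i = b unless 2q divides i. The remaining z_i are any letters other than a, c and #. Let

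π = aacab (aabab)^{q−1},  u_0 = π^{3M} c^{6q},  h = 3M(q+1) + 6q.

**Lemma 7.** The row of u_0 equals h on all the columns of Z.

*Proof.* In w, the factor aa occurs only at the beginning of a triple of Z. So neither aaab nor any string aaeab, with e a letter, is a factor of w. Consequently aabab is at distance at least 1 from every factor of w, and aacab is at distance at least 2. By (D1), the row of π^{3M} is everywhere at least 3M(q+1).

On the other hand, aabab is within distance 1 of abab, ababab and aabaab. Likewise, aacab is within distance 2 of abab, ababab and aa z_i aab. So π can be aligned at cost q+1 with (ab)^{2q}, with (ab)^{3q}, or with 2q triples of Z starting at a multiple of 2q.

For 0 ≤ γ ≤ M, use these three alignments 3M−3γ, 2γ and γ times respectively. This shows that the lower bound is attained at column 12qM + 6qγ.

Finally, d(c^{6q},y) = max{6q,|y|} for every factor y of w. The lemma follows from (D1). □

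### 5.2 Carrying Dents

Renumber the columns so that z_i is in column 3i. Give the *indices* 2i−1 and 2i to the two a's that precede z_i. For a row D, let

F(2i−1) = D(3i−2) and F(2i) = D(3i−1)

be its values on the a's. Say that D is *regular from i_0* if D(3i) ≥ F(2i) and D(3i) ≥ F(2i+1) for all i ≥ i_0. Statements about columns beyond the end of Z are to be ignored.

A sequence is *smooth* if consecutive terms differ by at most 1.

**Lemma 8.** Suppose that the row D of u is regular from i_0 ≥ 0, and let e ≠ a be a letter. For x ≥ 2i_0+2, define

F′(x+1) = F(x) if x = 2i and z_i = e,  F′(x+1) = F(x) + 1 otherwise.

If F′ is smooth, then the row D′ of uea takes the values F′ on the a's of index at least 2i_0+3, and it is regular from i_0+2.

*Proof.* Let E be the row of ue, and let i ≥ i_0+1. By (D3) and regularity, E(3i−2) ≥ D(3i−3) ≥ F(2i−1). Hence

E(3i−1) = 1 + min{F(2i−1), F(2i)} ≥ F(2i).  (3)

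We also have D(3i) ≥ F(2i). So E(3i) is F(2i) if z_i = e, and F(2i)+1 otherwise. In other words, E(3i) = F′(2i+1).

By smoothness, E(3i) ≥ F′(2i+2) − 1 = F(2i+1). Since D(3i) ≥ F(2i+1) as well, we get E(3i+1) = F(2i+1) + 1 = F′(2i+2).

Now read a. By (D2), D′(3i+1) = E(3i) and D′(3i+2) = E(3i+1), which are the announced values.

For i ≥ i_0+2, equation (3) gives E(3i−1) ≥ min{F′(2i), F′(2i+1)}. Therefore D′(3i) = 1 + min{F′(2i), F′(2i+1)}. By smoothness, this is at least both values. □

Consider a string u_0 (e_0 a)(e_1 a)…, with all e_t ≠ a. Define the *depths* G_t : ℤ → ℕ by G_0 = 0 and

G_{t+1}(y) = G_t(y) + [ y+t = 2i and z_i = e_t for some i ].

As long as the depths are smooth, Lemmas 7 and 8 show by induction that the row after t pairs is regular from 2t and satisfies

F_t(y+t) = h + t − G_t(y) for y ≥ 3t.  (4)

One may picture a tape, with positions y, that slides along the a's of Z by one index per pair. The letter e_t deepens the tape wherever it meets an occurrence of e_t.

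### 5.3 Writing the Dents

Every pair costs one unit of radius, so we must write with few pairs. We therefore use letters that make many dents at once.

Let L = 4q³. A *shape* is a smooth map from {0,…,L−1} to {0,…,q} that vanishes at both ends. List the shapes as g_0,…,g_{K−1}.

Consider the path on {0,…,q} with a loop at each vertex. The average row sum of its adjacency matrix is at least 3 − 2/q, and hence so is its largest eigenvalue. So it has at least (3−2/q)^m walks of length m. Adding q terms at each end of a walk brings it back to 0. Thus

3^{L(1−O(1/q))} ≤ K ≤ 3^L.  (5)

Let C ≥ 2KL be a multiple of K. Set Λ = 2CL and M = (q+9)CL/(4q). Then Z contains (q+9)CL letters a.

**Lemma 9.** The letters z_i can be chosen, using fewer than 2KL new letters, so that the following holds. There are (K!)^{qC/K} strings of equal length, not containing #, such that the rows of any two of them differ at a column where both are at most h+Λ.

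*Proof.* *The tape.* Let *cell m* consist of the positions mL,…,mL+L−1. For 0 ≤ κ < q, let *sector κ* consist of the cells m with (κ+6)C ≤ m < (κ+7)C.

*The centre.* Write each θ ∈ {0,…,L−1} as θ = 4q²κ + 4qj + ρ, with 0 ≤ κ, j < q and 0 ≤ ρ < 4q. For 0 ≤ p ≤ 2K−2, the *stamp* (θ,p) is the interval of L indices that starts at

X_{θ,p} = ((κ+7)C + 2Kθ + p)L + θ.

The stamps are disjoint and lie inside Z. Give each one its own new letter e_{θ,p}. For 0 ≤ y < L, set z_{(X_{θ,p}+y)/2} = e_{θ,p} whenever

y ≡ −ρ (mod 4q) and g_{p mod K}(y) > j.  (6)

The congruence makes X_{θ,p}+y a multiple of 4q, so this choice is allowed in Sect. 5.1. All the other z_i are b.

*The strings.* Write each cell of each sector as m = Kν + m_0, with 0 ≤ m_0 < K. For each of the qC/K values of ν, choose a permutation φ_ν of {0,…,K−1}. Put p(m) = m_0 + φ_ν(m_0).

For each cell m of sector κ, and each θ with this value of κ, set e_t = e_{θ,p(m)} at the time

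t = X_{θ,p(m)} − mL = ((κ+7)C + 2Kθ − Kν + φ_ν(m_0))L + θ.

We have 0 ≤ t < Λ. Moreover, t determines θ, then ν and φ_ν(m_0), and hence m. So no time is used twice. At all other times t < Λ, set e_t = c. The resulting string is u_0 (e_0 a)…(e_{Λ−1} a).

*The depths.* At the time t above, cell m lies exactly on the stamp (θ,p(m)). Let g = g_{p(m) mod K}. The letter e_t deepens precisely the positions mL+y that satisfy (6).

For a fixed cell, these events happen in increasing order of θ, hence level by level in j. While level j is being written, the depth at mL+y is min{g(y), j} or min{g(y), j+1}. Any such choice is smooth, because a position of depth j+1 has neighbours of depth at least j. The ends of every cell keep depth 0. So (4) applies, and cell m finally carries the shape g.

Different families of permutations give different sequences p(m) mod K, and hence different final depths. Every position y of a sector satisfies y ≥ 3Λ and y+Λ < (q+8)CL. By (4), the rows differ at one of the a's of index y+Λ, where they are at most h+Λ. □

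**Theorem 2.** Let q be a sufficiently large integer. Suppose that r and |Σ| are both at least 9^{4q³}, and that n ≥ 7r. Then some centre o of length n satisfies

s(o,r) ≥ n · 3^{(4/3 − O(1/q)) r}.

*Proof.* We have h + Λ = (3/4)·qCL·(1 + O(1/q)). Let C be the largest multiple of K for which h + Λ ≤ r. As r ≥ 9^L and K ≤ 3^L, we get C ≥ 2KL. By maximality,

qCL ≥ (4r/3)(1 − O(1/q)).

The construction uses at most 2KL + 4 ≤ 9^L letters. Also, |w| = 18qM satisfies 2r < |w| ≤ 6r.

Let m = ⌊(n−r)/|w|⌋, which is at least n/(14r), and let o = w^m #^{n−m|w|}. Consider the strings w^i u, where 0 ≤ i < m and u is given by Lemma 9. By (D2), each is within distance r of a prefix of o, so its residual is nonempty.

For equal i, these residuals are distinct, by (D2) and Lemma 6. For different i, the lengths of the strings differ by more than 2r, so their residuals are disjoint. Using K! ≥ (K/3)^K and (5),

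s(o,r) ≥ m (K/3)^{qC} ≥ n · 3^{(4/3 − O(1/q)) r}. □

A fixed q gives a fixed alphabet, and a base as close to 3^{4/3} as we wish. Taking instead the largest q with 9^{4q³} ≤ r, and combining with Theorem 1, we obtain the exact rate.

**Theorem 3.** If n ≥ 7r and |Σ| ≥ r, then

max_{o ∈ Σⁿ} s(o,r) = n · 3^{4r/3 + o(r)}

as r → ∞, uniformly in n and Σ.

## 6 Discussion and Conclusion

In the worst case over large alphabets, the minimal DFA of a ball is linear in the length of the centre and exponential in the radius, with base exactly 3^{4/3}. The hard examples have r ≤ |o|, so they are good balls in the sense of [1]. Such balls are learnt there from linearly many correction queries, yet no algorithm can write down their automata in polynomial time.

A first question concerns small alphabets. Theorem 1 applies to them, but our construction needs many letters to write quickly. We do not know the base for two letters, nor whether any fixed alphabet attains 3^{4/3}.

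A second question concerns the error terms in the exponent. They are O(r^{6/7} log r) above and O(r/(log r)^{1/3}) below. The results are therefore asymptotic, and say little about the radii used in spelling correction.

A third question concerns weighted edit distances. Both the comparator network and the transport of dents depend on the costs being equal, and it would be interesting to know how the base varies with the cost of a substitution.

## References

1. Becerra-Bonache, L., de la Higuera, C., Janodet, J.-C., Tantini, F.: Learning balls of strings with correction queries. ECML (2007). Extended version: Learning balls of strings from edit corrections. JMLR 9 (2008) 1841–1870
2. Ukkonen, E.: Algorithms for approximate string matching. Information and Control 64 (1985) 100–118
3. Ukkonen, E.: Finding approximate patterns in strings. J. Algorithms 6 (1985) 132–137
4. Schulz, K.U., Mihov, S.: Fast string correction with Levenshtein automata. IJDAR 5 (2002) 67–85
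5. Mitankin, P., Mihov, S., Schulz, K.U.: Deciding word neighborhood with universal neighborhood automata. Theoretical Computer Science 412 (2011)
6. Touzet, H.: On the Levenshtein automaton and the size of the neighbourhood of a word. LATA (2016)
7. Li, X., Zheng, Y.: Lower bounds and improved algorithms for asymmetric streaming edit distance and longest common subsequence. FSTTCS (2021)
8. Krusche, P., Tiskin, A.: String comparison by transposition networks. London Algorithmics 2008: Theory and Practice (2009)
9. Tiskin, A.: Semi-local string comparison: algorithmic techniques and applications. arXiv:0707.3619
10. Moon, J.W., Moser, L.: On cliques in graphs. Israel J. Mathematics 3 (1965) 23–28
11. Das, D., Gilbert, J., Hajiaghayi, M., Kociumaka, T., Saha, B.: Weighted edit distance computation: strings, trees, and Dyck. STOC (2023)
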